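# Constrained Online Two-stage Stochastic Optimization: Tight Regret When Every Constraint Is Corrupted Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online two-stage stochastic optimization with $m$ long-term constraints, existing robustness guarantees charge each period for its worst constraint. We ask what happens when each constraint has its own corruption budget $W$, so that every period may be affected. The usual Hedge prices can then have linear regret with $W=\tilde O(\sqrt T)$. We give an algorithm that knows neither the distribution nor $W$ and has regret $O(\sqrt{T\log m}+W\log m)$, plus the regret of the first-stage learner. Earlier bounds give $mW$ in place of $W\log m$. We prove a matching lower bound, and obtain the same improvement for inaccurate predictions. When the distribution is known, the factor $\log m$ is caused by the second stage. For accept-or-reject recourse with a known distribution and budget, the corruption term is $\min\{W\log m,\ W^{2/3}T^{1/3}\}$, up to one logarithmic factor.

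## 1. Introduction

A two-stage stochastic program describes a decision made in two steps. A first-stage action is fixed, random data are revealed, and a recourse action is chosen in response. Jiang (2023) repeats this over $T$ periods and links the periods through $m$ long-term constraints. That paper treats each constraint as an expert and prices the constraints with the Hedge algorithm. Its regret bounds contain a statistical term $\sqrt{T\log m}$ and an error term, which counts corrupted periods or adds up per-period prediction errors.

The statistical term hardly notices the number of constraints, but the error term can grow linearly with it. Let $e_{i,t}$ be the error in the data of constraint $i$ in period $t$, with $i=0$ standing for the objective. The error term is of the form $W^\Sigma$, while no single constraint is wrong by more than $W$:
$$
W^\Sigma=\sum_{t}\max_i e_{i,t},\qquad W=\max_i\sum_t e_{i,t}.
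$$
Suppose that each of $m$ facilities misreports its usage on $W$ days, and that these days differ between facilities. Then $W^\Sigma=mW$. The guarantee is void once $m$ reaches $T/W$, although every facility is almost always right. Robust statistics calls such errors *cellwise*, as opposed to rowwise (Alqallaf et al. 2009).

We ask whether the sum and the maximum can be exchanged. The optimal value moves by only $O(W)$ under such errors. The difficulty is that the recourse action reacts to the corrupted data, so an error in one constraint can push load onto another.

### 1.1. Our Approach and Results

We suppress the dependence on the capacities in this overview.

If constraint $i$ has weight $q_{i,t}$ in period $t$, the corruption enters a primal-dual analysis through
$$
\sum_t\sum_i q_{i,t}e_{i,t}\le W\sum_i\max_t q_{i,t}.
$$
We call the last sum the *footprint* of the dual learner. Hedge can move its weight to one constraint after another, so its footprint can be large. We introduce a learner that scales each update by the largest weight the constraint has ever had. It keeps the regret rate of Hedge. Its footprint grows only along with a potential that the analysis can use to pay for it (Lemma 2).

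For an unknown stationary distribution, this yields regret $O(GF\sqrt T+\sqrt{T\log m}+\min\{W\log m,W^\Sigma\})$, where $GF\sqrt T$ is the first-stage regret (Theorem 2). The algorithm is always feasible and does not know $W$. The terms $\sqrt{T\log m}+W\log m$ are optimal whenever they are below $T$, even for a known distribution (Theorem 1). With $m\approx\sqrt T$ and $W=\tilde O(\sqrt T)$, our regret is $\tilde O(\sqrt T)$, while that of Hedge prices can be linear (Proposition 1).

For non-stationary distributions with predictions, the same learner replaces the total Wasserstein error by $\log m$ times the total error of the worst single constraint (Theorem 3).

Finally, we ask whether simple recourse limits the damage. With a known distribution and no recourse, corruption costs $O(W)$. With one accept-or-reject decision per period it costs $W\log m$ until $\log m$ reaches $(T/W)^{1/3}$. From there on it stays at $W^{2/3}T^{1/3}$, up to a logarithm (Theorems 1 and 4).

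### 1.2. Other Related Literature

The closest guarantees are Theorems 3 and 5 of Jiang (2023), see also Hu et al. (2024), and their one-stage predecessors in Jiang et al. (2020) and Balseiro et al. (2023). All of them charge each period by a distance between whole requests or whole distributions. The outliers of Ghuge et al. (2025) are also whole requests. Wang et al. (2026) study corruption in sparse linear contextual bandits with knapsacks. Stradi et al. (2026) do measure non-stationarity by the worst constraint's total error. Their setting is a constrained bandit, where the action precedes the data and there is no recourse. We know of no earlier bound for problems with recourse that is linear in $W$ and polylogarithmic in $m$.

The factor $\log m$ is familiar from online load balancing (Azar et al. 1995, Aspnes et al. 1997). Our lower bounds adapt the halving argument of Azar et al. to known stationary data. Molinaro (2021) uses nearly monotone dual weights for inputs that mix stochastic and adversarial periods. Those results concern nonnegative loads and give multiplicative guarantees. Our loads are signed deviations from a target, so the weights must be able to fall.

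Our update is a variant of Prod (Cesa-Bianchi et al. 2007), and potentials of a process and its running maximum go back to Azéma and Yor (1979). Section 6 uses minimax duality and posterior entropy in the manner of Abernethy et al. (2009) and Bubeck et al. (2015). The term $\sqrt{T\log m}$ is known to be necessary (cf. Agrawal et al. 2014), and we include a short proof for our model.

### 1.3. Road Map

Section 2 gives the model and Section 3 the dual learner. Sections 4 and 5 treat corruptions and predictions. Section 6 treats accept-or-reject recourse. The main upper bounds are proved in the body, and the remaining proofs are in the appendix.

## 2. Problem Formulation

In period $t$ the policy chooses $c_t\in\mathcal C$ at cost $p(c_t)$. A *type* $\theta=(f_\theta,g_\theta,B_\theta)$ is then revealed, and the policy chooses
$$
x_t\in\mathcal K(\theta,c_t)=\{x\in\mathcal K: x\ge0,\ B_\theta x\le c_t\}.
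$$
It pays $f_\theta(x_t)$ and consumes $g_\theta(c_t,x_t)\in\mathbb R^m$. A policy is *feasible* if its total consumption of each resource $i$ never exceeds $T\beta_i$, where $\beta_i\in(0,1)$.

We write $\mu=1/\min_i\beta_i$ and $\|z\|_+=\max\{0,\max_i z_i\}$. The letters $C$ and $c_0$ denote positive absolute constants that may change between lines. The outcome vector, indexed by $0,\dots,m$, and the Lagrangian are
$$
y_\theta(c,x)=\big(p(c)+f_\theta(x),\,g_\theta(c,x)\big),\qquad
L_\theta(c,\lambda)=p(c)+\min_{x\in\mathcal K(\theta,c)}\big\{f_\theta(x)+\langle\lambda,g_\theta(c,x)-\beta\rangle\big\}.
$$

**Assumption 1.** The following hold for every type, clean or corrupted.

- a. The sets $\mathcal C$ and $\mathcal K$ are compact and convex, and $\mathcal C$ has diameter at most $F$. The functions $p,f_\theta,g_\theta$ are convex, and all minima that we use are attained.
- b. We have $|p+f_\theta|\le1$ and $g_\theta\in[0,1]^m$. Also $0\in\mathcal C$, $0\in\mathcal K(\theta,c)$ for all $c$, and $y_\theta(0,0)=0$.
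- c. For $\lambda\ge0$ with $\|\lambda\|_1\le2\mu$, the convex function $L_\theta(\cdot,\lambda)$ has a subgradient of Euclidean norm at most $G$ at every point.

Convexity in part c follows from part a (Jiang 2023, Lemma 3). An instance is *accept-or-reject* if it has no first stage, $x\in[0,1]$, $f_\theta(x)=-rx$ and $g_{i,\theta}(x)=a_ix$, with $r,a_i\in[0,1]$. Corruptions must preserve this form.

**Corruptions.** Let $d_i(\theta,\theta')=\sup_{c,x}|y_{i,\theta}(c,x)-y_{i,\theta'}(c,x)|$ if $B_\theta=B_{\theta'}$, and $d_i(\theta,\theta')=2$ otherwise. Given $c$, any decision feasible for one type can be matched by a decision feasible for the other, with outcomes that differ by at most $d_i$ in coordinate $i$. Hence
$$
|L_\theta(c,\lambda)-L_{\theta'}(c,\lambda)|\le d_0(\theta,\theta')+\sum_{i=1}^m\lambda_id_i(\theta,\theta').\tag{1}
$$

Except in Section 5, the clean type $\theta_t$ is drawn from a distribution $P$, independently of everything before it. An adversary sees the history, $c_t$ and $\theta_t$, and replaces $\theta_t$ by $\tilde\theta_t$. Only $\tilde\theta_t$ is revealed, and it determines the cost and the consumption. We put $e_{i,t}=d_i(\theta_t,\tilde\theta_t)$, define $W$ and $W^\Sigma$ as in Section 1, and set
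$$
\Gamma=\min\{W\log(2m),\,W^\Sigma\}.
$$
Then $W\le2\Gamma$, and $\Gamma$ is at most twice the number of corrupted periods.

**Benchmark.** Let $\mathsf{OPT}$ be the least expected cost on clean types when the capacities need hold only in expectation. By stationarity and convexity, $\mathsf{OPT}=T\nu$ for some $\nu\in[-1,0]$, attained by a fixed $c^*$ and a recourse rule $x^*(\cdot)$. The null action is strictly feasible, so there is a multiplier $\lambda^*\ge0$ with
$$
\mathbb E L_\theta(c^*,\lambda)\le\nu\le\mathbb E L_\theta(c,\lambda^*)\qquad\text{for all }c\in\mathcal C,\ \lambda\ge0.\tag{2}
$$
Taking $c=0$ gives $\nu\le-\langle\lambda^*,\beta\rangle$, so $\|\lambda^*\|_1\le\mu$. We define
$$
\mathsf{Regret}=\mathbb E[\text{total cost}]-\mathsf{OPT}.
$$
The next lemma relates this to regret against an informed policy.

**Lemma 1.** Consider feasible policies that know $P$ and see $\theta_t$ together with $\tilde\theta_t$. All of them have expected cost at least $\mathsf{OPT}-2\mu\,\mathbb EW$. One of them has expected cost at most $\mathsf{OPT}+C\mu(\sqrt{T\log 2m}+\mathbb EW)$. If there is no recourse decision, that policy does not need to see $\theta_t$.

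Thus our upper bounds also hold against the best informed policy. Our lower bounds do so once they exceed a constant multiple of $\sqrt{T\log 2m}+W$.

## 3. A Dual Learner with a Small Footprint

There are $m$ experts with gains $v_t\in[-1,1]^m$. A multiplicative update changes a weight in proportion to its current value. Algorithm 1 changes it in proportion to its peak value, and the peaks stay in the normalization.

> **Algorithm 1: Peak-Scaled Weights (PSW).**
>
> **Input:** a scale $R>0$. Set $\eta=\log(2m)/R$ and $u_{i,1}=\bar u_{i,1}=1$ for all $i$.
>
> For $t=1,2,\dots$:
>
> 1. Output $q_{i,t}=2u_{i,t}/\Phi_t$, where $\Phi_t=\sum_i\big(u_{i,t}^2/\bar u_{i,t}+\bar u_{i,t}\big)$.
> 2. Observe $v_t$. Set $u_{i,t+1}=\max\{0,\,u_{i,t}+\eta\bar u_{i,t}v_{i,t}\}$ and $\bar u_{i,t+1}=\max\{\bar u_{i,t},u_{i,t+1}\}$.

Since $2u\le u^2/\bar u+\bar u$, we have $\|q_t\|_1\le1$. The following guarantee is deterministic, and the learner never sees the vectors $e_t$.

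**Lemma 2.** Let $R\ge\sqrt{n\log 2m}$. Let $e_1,\dots,e_n\in\mathbb R^m_+$ satisfy
$$
\min\Big\{\log(2m)\max_i\sum_te_{i,t},\ \sum_t\max_ie_{i,t}\Big\}\le R/4.
$$
Then
$$
\Big\|\sum_{t=1}^nv_t\Big\|_+\le2\sum_{t=1}^n\langle q_t,v_t-e_t\rangle+7R.
$$

*Proof.* Put $S=\eta^{-1}\log\Phi_{n+1}\ge0$ and note that $\eta n\le R$. We compare $S$ with the learner's gain, with each expert's gain, and with the footprint.

*The learner's gain.* Drop the index $i$. We have
$$
\frac{u_{t+1}^2}{\bar u_{t+1}}+\bar u_{t+1}\le\frac{u_{t+1}^2}{\bar u_t}+\bar u_t\le\frac{u_t^2}{\bar u_t}+\bar u_t+2\eta u_tv_t+\eta^2\bar u_t .
$$
The first step is an equality if the peak does not move. If it moves, the left side equals $2u_{t+1}$ and the step is the AM–GM inequality. Summing over $i$ gives $\Phi_{t+1}\le\Phi_t(1+\eta\langle q_t,v_t\rangle+\eta^2)$. As $\Phi_1=2m$,
$$
S\le\sum_t\langle q_t,v_t\rangle+2R.\tag{3}
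$$

*Each expert's gain.* Let $r_t=\bar u_{t+1}/\bar u_t-1\in[0,\eta]$. Because $u_{t+1}=\bar u_{t+1}$ whenever $r_t>0$,
$$
\eta v_t\le\frac{u_{t+1}-u_t}{\bar u_t}=\Big(\frac{u_{t+1}}{\bar u_{t+1}}-\frac{u_t}{\bar u_t}\Big)+r_t .
$$
The brackets telescope to a nonpositive number, and $r_t\le\log(1+r_t)+\eta^2/2$. So $\eta\sum_tv_t\le\log\bar u_{n+1}+\eta^2n/2$, which gives
$$
\Big\|\sum_tv_t\Big\|_+\le S+R/2.\tag{4}
$$

*The footprint.* The sequence $Z_t=\sum_i\bar u_{i,t}$ is nondecreasing, and $Z_t\le\Phi_t$. With $\bar u_{i,0}=0$, for every $t\le n$,
$$
q_{i,t}\le\frac{2\bar u_{i,t}}{Z_t}\le2\sum_{s=1}^n\frac{\bar u_{i,s}-\bar u_{i,s-1}}{Z_s}.
$$
The right side does not depend on $t$. Summing it over $i$ gives
$$
\sum_i\max_{t\le n}q_{i,t}\le2+2\log(Z_n/m)\le2+2\eta S.\tag{5}
$$

Let $w=\max_i\sum_te_{i,t}$. If $w\log2m\le R/4$, then $\eta w\le1/4$, and (5) gives $\sum_t\langle q_t,e_t\rangle\le2w+S/2\le R+S/2$. Otherwise $\sum_t\max_ie_{i,t}\le R/4$, and the bound $R+S/2$ follows from $\|q_t\|_1\le1$. In both cases (3) yields $S\le2\sum_t\langle q_t,v_t-e_t\rangle+6R$. Now apply (4). ∎

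## 4. Robustness to Cellwise Corruptions

We begin with the limits on all policies.

**Theorem 1.** Let $m\ge2$ and $1\le w\le T$. In each case below there is an instance with no first stage and $\mu\le8$, and an adversary with $W\le w$, such that the bound holds for every feasible policy, even one that knows $P$ and $w$.

- a. With general recourse, $\mathsf{Regret}\ge c_0\min\{T,\ \sqrt{T\log m}+w\log m\}$.
- b. With accept-or-reject recourse, $\mathsf{Regret}\ge c_0\min\big\{T,\ \sqrt{T\log m}+w\min\{\log m,(T/w)^{1/3}\}\big\}$.

The DAL algorithm of Jiang (2023) prices one constraint drawn from the Hedge distribution. We price the whole weight vector throughout, since otherwise the learner's feedback depends on the draw through $x_t$. Even then, Hedge is far from the bound of Theorem 1.

**Proposition 1.** Let $\beta_i=1/2$, $m=\lfloor\sqrt T/\log T\rfloor$ and $\eta=a\sqrt{\log m/T}$ for a fixed $a>0$. Consider the policy that best responds to the prices
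$$
\lambda_i=\frac{2e^{\eta Q_i}}{1+\sum_je^{\eta Q_j}},
$$
where $Q_i$ is the sum of $g_i-\beta_i$ over past periods. There is an instance with $W=O(\sqrt T\log T)$ on which its regret is at least $T/4-o(T)$.

Our algorithm uses PSW for the prices and online gradient descent for the first stage. It finds the scale $R$ by watching its own regret in hindsight. Let $\ell_t$ be the cost paid in period $t$, and let $v_t=g_{\tilde\theta_t}(c_t,x_t)-\beta$. Define the observable quantities
$$
H_t=\min_{c\in\mathcal C,\ z_s\in\mathcal K(\tilde\theta_s,c)}\ \sum_{s\le t}y_{0,\tilde\theta_s}(c,z_s)+\mu\Big\|\sum_{s\le t}\big(g_{\tilde\theta_s}(c,z_s)-\beta\big)\Big\|_+,
$$
$$
\rho_t=\sum_{s\le t}\ell_s+\mu\Big\|\sum_{s\le t}v_s\Big\|_+-H_t .
$$

> **Algorithm 2: Cellwise Adversarial Learning.**
>
> Set $R_j=2^j\big(\sqrt{T\log2m}+GF\sqrt T/\mu\big)$. Choose any $c_1\in\mathcal C$, set $j=0$, and start PSW with scale $R_0$.
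>
> For $t=1,\dots,T$:
>
> 1. If some resource has less than one unit left, take the null action from now on.
> 2. Obtain $q_t$ from PSW, set $\lambda_t=2\mu q_t$, and play $c_t$.
> 3. Observe $\tilde\theta_t$, and play a minimizer $x_t$ in the definition of $L_{\tilde\theta_t}(c_t,\lambda_t)$.
> 4. Send $v_t$ to PSW. Obtain $c_{t+1}$ by a projected subgradient step of size $F/(G\sqrt T)$ on $L_{\tilde\theta_t}(\cdot,\lambda_t)$.
> 5. If $\rho_t>20\mu R_j$, increase $j$ by one and restart PSW with the new scale $R_j$.

**Theorem 2.** Under Assumption 1, Algorithm 2 is feasible and
$$
\mathsf{Regret}\le C\Big(GF\sqrt T+\mu\sqrt{T\log2m}+\mu\,\mathbb E\min\{W\log2m,\,W^\Sigma\}\Big).
$$

*Proof.* Feasibility follows from step 1. With the stated step size, gradient descent has regret at most $GF\sqrt T$ on every interval of periods (Zinkevich 2003).

*Step 1: statistical errors.* Let $H_t^0$ be $H_t$ computed on the clean types. Set $\lambda_t=0$ after the algorithm stops, and define
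$$
N_1=\max_{s\le t}\sum_{r=s+1}^t\big(L_{\theta_r}(c^*,\lambda_r)-\nu\big),\qquad N_2=\max_t|H^0_t-t\nu| .
$$
By (2), the summands in $N_1$ have nonpositive conditional means. They are bounded by $4\mu$, so Doob's inequality gives $\mathbb EN_1\le C\mu\sqrt T$.

Evaluating $H^0_t$ at $(c^*,x^*(\theta_s))$ and using the maximal Hoeffding inequality gives $\mathbb E\max_t(H_t^0-t\nu)\le C\mu\sqrt{T\log2m}$. For the other direction, let $c'_s$ be the iterates of gradient descent on the functions $L_{\theta_s}(\cdot,\lambda^*)$. Since $\|\lambda^*\|_1\le\mu$,
$$
H^0_t\ge\min_c\sum_{s\le t}L_{\theta_s}(c,\lambda^*)\ge\sum_{s\le t}L_{\theta_s}(c'_s,\lambda^*)-GF\sqrt T .
$$
By (2), these summands have conditional means at least $\nu$, so Doob's inequality applies again. Altogether $\mathbb E[N_1+N_2]\le C\mu R_0$.

Matching decisions between clean and corrupted types changes each coordinate of the total outcome by at most $W$. Therefore
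$$
|H_t-t\nu|\le N_2+2\mu W\quad\text{for all }t.\tag{6}
$$

*Step 2: one epoch.* Call the periods that use scale $R_j$ epoch $j$. Suppose that it begins after period $t_0$ and that $R_j\ge4\Gamma$. Let $t$ lie in this epoch, let sums run over $t_0<s\le t$, and let $e_s=(e_{i,s})_{i=1}^m$. Then
$$
\begin{aligned}
\sum_s\ell_s+\mu\Big\|\sum_sv_s\Big\|_+
&\le\sum_s\big(L_{\tilde\theta_s}(c_s,\lambda_s)-\langle\lambda_s,e_s\rangle\big)+7\mu R_j\\
&\le\sum_s\big(L_{\tilde\theta_s}(c^*,\lambda_s)-\langle\lambda_s,e_s\rangle\big)+8\mu R_j\\
&\le(t-t_0)\nu+N_1+W+8\mu R_j .
\end{aligned}
$$
The first line uses Lemma 2 and $\ell_s+\langle\lambda_s,v_s\rangle=L_{\tilde\theta_s}(c_s,\lambda_s)$. The second uses the regret of gradient descent, and the third uses (1). With (6) and the subadditivity of $\|\cdot\|_+$, we get
$$
\rho_t\le\rho_{t_0}+8\mu R_j+\Delta,\qquad\Delta=N_1+2N_2+5\mu W.\tag{7}
$$

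*Step 3: the doubling stops.* We have $\rho_0=0$, and $\rho$ changes by at most $4\mu$ per period. Since $10R_0\ge4$, induction shows that $\rho\le10\mu R_j+4\mu$ when epoch $j$ begins, and that $\rho\le20\mu R_j+4\mu$ throughout it. By (7), the restart test is never triggered once $R_j\ge R^*=\max\{4\Gamma,\Delta/\mu+4\}$. If $\tau$ is the number of periods played before stopping, it follows that
$$
\rho_\tau\le20\mu\max\{R_0,2R^*\}+4\mu .
$$

*Step 4: the stopping rule.* If $\tau<T$, some resource has consumption above $T\beta_i-1$. Hence
$$
\mu\Big\|\sum_{s\le\tau}v_s\Big\|_+\ge T-\tau-\mu\ge-\nu(T-\tau)-\mu,
$$
and this is trivially true if $\tau=T$. By the definition of $\rho_\tau$ and (6),
$$
\sum_{s\le\tau}\ell_s\le T\nu+\rho_\tau+N_2+2\mu W+\mu .
$$
Take expectations and use $W\le2\Gamma$. ∎

The convex program $H_t$ serves only to tune the scale. If a bound on $\Gamma$ is known, a single sufficiently large scale can be used without the restart test.

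## 5. Cellwise Errors in Predictions

Now $\theta_t$ is drawn independently from an unknown $P_t$ and is observed without corruption. Predictions $\hat P_1,\dots,\hat P_T$ are given in advance. Here $\mathsf{OPT}$ refers to $(P_t)$. It is a lower bound on the cost of the optimal policy (Jiang 2023, Lemma 1). Taking infima over couplings of $\theta_t\sim P_t$ and $\hat\theta_t\sim\hat P_t$, define
$$
W_T=\inf\sum_t\mathbb E\max_id_i(\theta_t,\hat\theta_t),\qquad
\overline W_T=\inf\max_i\sum_t\mathbb E\,d_i(\theta_t,\hat\theta_t).
$$
When the recourse matrix is fixed, $W_T$ is the Wasserstein measure of Jiang (2023). We have $\overline W_T\le W_T\le(m+1)\overline W_T$.

As in the IAL algorithm of that paper, the predicted problem supplies targets. Let $\widehat{\mathsf{OPT}}$ be its value, and let $\hat y_t$ be the expected outcome vector of an optimal solution in period $t$. We treat the objective as one more expert.

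> **Algorithm 3: Informed Cellwise Learning.**
>
> Set $R_j=2^j\sqrt{T\log(2m+2)}$ and $j=0$. Start PSW on the experts $0,\dots,m$ with scale $R_0$.
>
> For $t=1,\dots,T$:
>
> 1. Obtain $q_t$, and play $c_t\in\arg\min_c\mathbb E_{\theta\sim\hat P_t}\min_{x\in\mathcal K(\theta,c)}\langle q_t,y_\theta(c,x)\rangle$.
> 2. Observe $\theta_t$, and play $x_t\in\arg\min_{x\in\mathcal K(\theta_t,c_t)}\langle q_t,y_{\theta_t}(c_t,x)\rangle$.
> 3. Send $v_t=(y_{\theta_t}(c_t,x_t)-\hat y_t)/2$ to PSW.
> 4. If $\|\sum_sv_s\|_+>8R_j$, where $s$ runs over the current epoch, increase $j$ by one and restart PSW with the new scale $R_j$.

**Theorem 3.** Let $\Gamma_T=\min\{\overline W_T\log2m,\,W_T\}$. Under Assumption 1, Algorithm 3 satisfies
$$
\mathsf{Regret}\le C\mu\big(\sqrt{T\log2m}+\Gamma_T\big),\qquad
\mathbb E\Big\|\sum_t\big(g_{\theta_t}(c_t,x_t)-\beta\big)\Big\|_+\le C\big(\sqrt{T\log2m}+\Gamma_T\big).
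$$

*Proof.* Choose couplings for which the numbers $e_{i,t}=\mathbb E\,d_i(\theta_t,\hat\theta_t)$, $0\le i\le m$, satisfy
$$
\Gamma':=\min\Big\{\log(2m+2)\max_i\sum_te_{i,t},\ \sum_t\max_ie_{i,t}\Big\}\le2\Gamma_T+1 .
$$
The minimum in step 1 is at most $\langle q_t,\hat y_t\rangle$. Replacing $\hat P_t$ by $P_t$ raises the expectation there by at most $\langle q_t,e_t\rangle$. So $\langle q_t,v_t-e_t\rangle$ has nonpositive conditional mean. By Doob's inequality, its largest sum $N$ over an interval has $\mathbb EN\le C\sqrt T$.

By Lemma 2, an epoch with $R_j\ge\max\{4\Gamma',2N\}$ never ends. Every epoch contributes at most $8R_j+1$ to $\|\sum_tv_t\|_+$. Summing the geometric series gives
$$
\mathbb E\Big\|\sum_tv_t\Big\|_+\le C(R_0+\Gamma').
$$
Since $\sum_t\hat y_{i,t}\le T\beta_i$ for $i\ge1$, the violation bound follows. Coordinate $0$ bounds the expected cost by $\widehat{\mathsf{OPT}}+C(R_0+\Gamma')$.

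As in Section 2, an optimal multiplier $\hat\lambda$ of the predicted problem has $\|\hat\lambda\|_1\le\mu$. Strong duality for that problem, inequality (1), and weak duality for the true problem give
$$
\widehat{\mathsf{OPT}}=\sum_t\min_c\mathbb E_{\hat P_t}L_\theta(c,\hat\lambda)\le\mathsf{OPT}+(1+\mu)\max_i\sum_te_{i,t}\le\mathsf{OPT}+2\mu\Gamma'.\qquad∎
$$

The factor $\log m$ is necessary here too. Appendix B shows this for the sum of regret and violation.

## 6. Improvement for Accept-or-Reject Recourse

Theorem 1(b) stops growing with $m$ when $\log m$ reaches $(T/w)^{1/3}$. We show that the true cost of corruption stops there as well.

**Theorem 4.** Consider an accept-or-reject instance with known $P$, and suppose that $W\le w$ surely for a known $w\in[1,T]$. Some feasible policy has
$$
\mathsf{Regret}\le C\mu\Big(\sqrt{T\log2m}+w^{2/3}T^{1/3}\log(2T/w)\Big).
$$

For example, let $w=T^{1/2}$ and $\log m=T^{1/4}$. Theorems 1, 2 and 4 give minimax regret $\tilde\Theta(T^{2/3})$ for accept-or-reject recourse and $\Theta(T^{3/4})$ for general recourse.

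The main step replaces the capacities by a penalty. Put $D(n)=C\big(\sqrt{n\log2m}+w^{2/3}n^{1/3}\log(2T/w)\big)$.

**Lemma 3.** For each $n\le T$ there is a deterministic $n$-period policy, which sees only the corrupted types, such that against every adversary with $W\le w$,
$$
\mathbb E\Big[\sum_{t\le n}f_{\theta_t}(x_t)+2\mu\Big\|\sum_{t\le n}\big(g_{\theta_t}(x_t)-\beta\big)\Big\|_+\Big]\le n\nu+\mu D(n).
$$

*Proof.* Let $\kappa=(n/w)^{1/3}$. If $\kappa<120$, then $n=O(w^{2/3}n^{1/3})$ and rejecting everything suffices. So assume $\kappa\ge120$.

*Step 1: a Bayesian problem.* Write $x=(1+s)/2$ with $s\in[-1,1]$. Set $a_0=\beta_0=0$ and, for $0\le i\le m$,
$$
\alpha_i(\theta)=\frac r{2\mu}-a_i\in[-1,1],\qquad b_i(\theta)=-\alpha_i(\theta)-2\beta_i .
$$
The quantity inside the expectation equals $\mu\max_i\sum_t\big(b_i(\theta_t)-s_t\alpha_i(\theta_t)\big)$. Evaluating at $x^*$ shows that, for every probability vector $q$,
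$$
\mathbb E\big[\langle q,b(\theta)\rangle-|\langle q,\alpha(\theta)\rangle|\big]\le\nu/\mu.\tag{8}
$$

The policy rounds its observations to multiples of $1/T$ and computes $\tilde\alpha_t$ from them. The errors $\varepsilon_{i,t}=|\tilde\alpha_{i,t}-\alpha_i(\theta_t)|$ satisfy $\sum_t\varepsilon_{i,t}\le3w$ for each $i$. Deterministic policies now form a finite-dimensional cube.

An *environment* is a joint law of the clean types, the rounded observations and a final index $I\in\{0,\dots,m\}$. It must obey the error bound, and $\theta_t$ must have law $P$ given the earlier types and observations. Any adversary facing a deterministic policy induces an environment, with $I$ the maximizing index.

Environments form a convex set, and the loss $\mathbb E\sum_t(b_I(\theta_t)-s_t\alpha_I(\theta_t))$ is affine in both the policy and the environment. By the minimax theorem, it suffices to find a good policy for each fixed environment.

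Fix one, and let $q_0$ be the law of $I$. By Hoeffding's lemma,
$$
\mathbb E\sum_tb_I(\theta_t)\le n\,\mathbb E\langle q_0,b(\theta)\rangle+\sqrt{2n\log(m+1)}.
$$
In view of (8), and after adjusting the constant in $D$, it remains to achieve
$$
\mathbb E\sum_ts_t\alpha_I(\theta_t)\ge n\,\mathbb E|\langle q_0,\alpha(\theta)\rangle|-D(n).\tag{9}
$$

*Step 2: the policy.* Let $K=\lceil2\kappa\log\kappa\rceil$ and $\gamma_k=(n/\kappa)(1-1/\kappa)^k$. Use consecutive blocks $k=0,\dots,K-1$ of lengths $n_k=\lfloor\gamma_k\rfloor$. At most $n/\kappa^2+K$ periods are left over, and in these we play $s_t=0$.

Let $q_k$ be the posterior law of $I$ given the observations in the first $k$ blocks. Let $\operatorname{clip}$ be projection onto $[-1,1]$, and let $\operatorname{sgn}0=1$. In block $k$, play
$$
s_t=\tilde\phi_t+(1-|\tilde\phi_t|)\operatorname{sgn}\langle q_k,\tilde\alpha_t\rangle,\qquad
\tilde\phi_t=\operatorname{clip}\big(\kappa\langle q_0,\tilde\alpha_t\rangle\big).
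$$
Thus the prior decides the clear cases, and the current posterior decides the close ones.

*Step 3: removing the corruption.* For a type $\theta$, write $A_k=\langle q_k,\alpha(\theta)\rangle$ and $\phi=\operatorname{clip}(\kappa A_0)$. Define
$$
U_k(\theta,q)=\phi\,\langle q,\alpha(\theta)\rangle+(1-|\phi|)\big(2|A_k|-|\langle q,\alpha(\theta)\rangle-2A_k|\big).
$$
This lies in $[-1,1]$ and is a 1-Lipschitz function of $\langle q,\alpha(\theta)\rangle$.

Take $t$ in block $k$ and $\theta=\theta_t$. The sign $\sigma=\operatorname{sgn}\langle q_k,\tilde\alpha_t\rangle$ satisfies $\sigma A_k\ge|A_k|-2\langle q_k,\varepsilon_t\rangle$. Therefore
$$
\sigma A_{k+1}\ge2|A_k|-|A_{k+1}-2A_k|-4\langle q_k,\varepsilon_t\rangle.
$$
Replacing $\tilde\phi_t$ by $\phi$ changes $s_t$ by at most $2\kappa\langle q_0,\varepsilon_t\rangle$. It follows that
$$
s_t\langle q_{k+1},\tilde\alpha_t\rangle\ge U_k(\theta_t,q_{k+1})-\langle2\kappa q_0+4q_k+q_{k+1},\,\varepsilon_t\rangle .
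$$
The error terms add up to at most $3w(2\kappa+5K)$ over all blocks. The vector $s_t\tilde\alpha_t$ is known at the end of block $k$, so the left side has the same expectation as $s_t\tilde\alpha_{I,t}$. Replacing $\tilde\alpha_{I,t}$ by $\alpha_I(\theta_t)$ costs at most $3w$ in total. Hence
$$
\mathbb E\sum_ts_t\alpha_I(\theta_t)\ge\sum_k\mathbb E\sum_{t\in\text{block }k}U_k(\theta_t,q_{k+1})-CKw.\tag{10}
$$

*Step 4: removing the sampling error.* Let $\bar U_k(q)=\mathbb E_{\theta\sim P}U_k(\theta,q)$. We use the following contraction principle (Meir and Zhang 2003). For independent uniform signs $\xi_t$, 1-Lipschitz functions $\chi_t$ and any function $h$,
$$
\mathbb E\sup_q\Big\{h(q)+\sum_t\xi_t\chi_t(z_t(q))\Big\}\le\mathbb E\sup_q\Big\{h(q)+\sum_t\xi_tz_t(q)\Big\}.
$$
Condition on everything before block $k$, so that the clean types in the block are i.i.d. For $\eta>0$, symmetrization, contraction and the variational formula for relative entropy give
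$$
\mathbb E\sup_q\Big\{\sum_t\big(\bar U_k(q)-U_k(\theta_t,q)\big)-\frac{\mathrm{KL}(q\|q_k)}\eta\Big\}
\le\frac1\eta\,\mathbb E\log\sum_iq_{k,i}\,e^{2\eta\sum_t\xi_t\alpha_i(\theta_t)}\le2\eta n_k .
$$
Evaluate the supremum at $q=q_{k+1}$. The sum $\sum_k\mathbb E\,\mathrm{KL}(q_{k+1}\|q_k)$ is the drop in the conditional entropy of $I$, so it is at most $\log(m+1)$. Optimizing $\eta$ shows that the double sum in (10) is at least
$$
\sum_kn_k\,\mathbb E\bar U_k(q_{k+1})-C\sqrt{n\log2m}.\tag{11}
$$

*Step 5: a martingale inequality.* Fix $\theta$. Then $(A_k)$ is a martingale in $[-1,1]$ with $A_0$ deterministic. Put
$$
M_k=\mathbb E|A_k|\ge M_0,\qquad J_k=\mathbb E\big[|A_{k+1}-2A_k|-|A_k|\big].
$$
Since $\phi A_0=|\phi|M_0$,
$$
\mathbb EU_k(\theta,q_{k+1})-|A_0|=(1-|\phi|)(M_k-M_0-J_k).\tag{12}
$$
Let $X=A_{k+1}-A_k$. Adding the mean-zero term $X\operatorname{sgn}A_k$ shows that
$$
J_k=2\,\mathbb E\big(X\operatorname{sgn}A_k-|A_k|\big)_+ .
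$$

Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=1/(|z|+\kappa^{-2})$. Its Bregman divergence from $A_k$ to $A_{k+1}$ is at least
$$
\frac{X^2}{2(|A_k|+|X|+\kappa^{-2})}.
$$
This is at least $|X|/6$ when $|X|\ge\max\{|A_k|,\kappa^{-2}\}$. Thus
$$
J_k\le12\,\mathbb E[\Psi(A_{k+1})-\Psi(A_k)]+2\kappa^{-2}.
$$

On $[-1,1]$ we have $0\le12\Psi(z)\le\Lambda|z|$, where $\Lambda=12\log(1+\kappa^2)\le\kappa-1$. Also $\gamma_{k-1}-\gamma_k=\gamma_k/(\kappa-1)$ and $\gamma_{K-1}\le2n/\kappa^3$. Summation by parts gives
$$
\sum_k\gamma_kJ_k\le\frac\Lambda{\kappa-1}\sum_k\gamma_kM_k+\frac{4n}{\kappa^2}
\le\sum_k\gamma_k(M_k-M_0)+\frac{\Lambda nM_0}{\kappa-1}+\frac{4n}{\kappa^2}.
$$
The choice of $\phi$ ensures that $(1-|\phi|)M_0\le1/\kappa$. Multiply (12) by $n_k$, sum over $k$, and use $|n_k-\gamma_k|\le1$ to obtain
$$
\sum_kn_k\big(\mathbb EU_k(\theta,q_{k+1})-|A_0|\big)\ge-C\Big(\frac{n\log\kappa}{\kappa^2}+K\Big).
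$$

Average this over $\theta\sim P$, combine it with (10) and (11), and account for the leftover periods. Both $Kw$ and $n\kappa^{-2}\log\kappa$ are $O(w^{2/3}n^{1/3}\log\kappa)$, so (9) follows. ∎

*Proof of Theorem 4.* Divide the horizon into epochs, each containing half of the remaining periods, rounded up. Run the policy of Lemma 3 afresh in each, and at first ignore the capacities.

Let $n_j$, $Y_j$ and $V_j$ be the length, the clean cost and the clean violation $\|\sum(g-\beta)\|_+$ of epoch $j$. Lemma 3 and (2) give, respectively,
$$
\mathbb E[Y_j+2\mu V_j]\le n_j\nu+\mu D(n_j),\qquad\mathbb E[Y_j+\mu V_j]\ge n_j\nu .
$$
Hence $\mathbb EV_j\le D(n_j)$ and $\mathbb EY_j\le n_j\nu+\mu D(n_j)$. The lengths decrease geometrically, so $\sum_jD(n_j)\le CD(T)$. The observed cost exceeds the clean cost by at most $w$.

Now reject everything once some resource has less than one unit left. Suppose that this happens in an epoch ending at time $t$. Without stopping, the observed consumption of that resource by time $t$ would exceed $T\beta_i-1$. It is also at most $t\beta_i+w+\sum_jV_j$. So $T-t\le\mu(1+w+\sum_jV_j)$. At most $2(T-t)+1$ periods are lost, each costing at most one. Since $w\le w^{2/3}T^{1/3}$, the bound follows. ∎

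## 7. Summary

The sum over periods and the maximum over constraints in the error measure can be exchanged at a price of $\Theta(\log m)$. This holds for corruptions and for prediction errors, without knowledge of their size. For accept-or-reject recourse the price is capped near $(T/W)^{1/3}$.

The last result is less complete than the others. It assumes that $P$ and a bound on $W$ are known, it leaves a logarithmic gap, and its policy comes from the minimax theorem. We do not know an efficient algorithm that attains it.

## References

Abernethy J, Agarwal A, Bartlett P, Rakhlin A (2009). A stochastic view of optimal regret through minimax duality. *COLT*.

Agrawal S, Wang Z, Ye Y (2014). A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).

Alqallaf F, Van Aelst S, Yohai V, Zamar R (2009). Propagation of outliers in multivariate data. *Annals of Statistics* 37(1).

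Aspnes J, Azar Y, Fiat A, Plotkin S, Waarts O (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM* 44(3).

Azar Y, Naor J, Rom R (1995). The competitiveness of on-line assignments. *Journal of Algorithms* 18(2).

Azéma J, Yor M (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.

Balseiro S, Lu H, Mirrokni V (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1).

Bubeck S, Dekel O, Koren T, Peres Y (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Cesa-Bianchi N, Mansour Y, Stoltz G (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Ghuge R, Singla S, Wang Y (2025). Single-sample and robust online resource allocation. arXiv:2505.02963.

Hu P, Jiang J, Lyu G, Su H (2024). Constrained online two-stage stochastic optimization: Algorithm with (and without) predictions. arXiv:2401.01077.

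Jiang J (2023). Constrained online two-stage stochastic optimization: Near optimal algorithms via adversarial learning. arXiv:2302.00997.

Jiang J, Li X, Zhang J (2020). Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

Meir R, Zhang T (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4.

Molinaro M (2021). Robust algorithms for online convex problems via primal-dual. *SODA*.

Stradi FE, Kalupahana K, Castiglioni M, Marchesi A, Gatti N (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.

Wang Y, Li H, Zong Y, Ma W, Jiang J (2026). Corruption-robust sparse linear contextual bandits with knapsack constraints. arXiv:2609.37189.

Zinkevich M (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Missing Proofs for Section 2

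*Proof of Lemma 1.* A feasible policy has $\sum_t\langle\lambda^*,g_{\tilde\theta_t}(c_t,x_t)-\beta\rangle\le0$. By (1), its cost is therefore at least
$$
\sum_tL_{\tilde\theta_t}(c_t,\lambda^*)\ge\sum_tL_{\theta_t}(c_t,\lambda^*)-(1+\mu)W.
$$
Since $c_t$ is independent of $\theta_t$, (2) gives the first claim.

For the second, play $c^*$ and $x^*(\theta_t)$, using $x=0$ if the recourse matrix was altered. Stop at the first time $\tau$ at which a resource has less than one unit left, with $\tau=T$ if there is none. The expected cost is at most $\nu\,\mathbb E\tau+\mathbb EW$. Moreover $T-\tau\le\mu(1+W+N)$, where
$$
N=\max_t\Big\|\sum_{s\le t}\big(g_{\theta_s}(c^*,x^*(\theta_s))-\beta\big)\Big\|_+.
$$
The maximal Hoeffding inequality gives $\mathbb EN\le C\sqrt{T\log2m}$. Without recourse, this policy only plays $c^*$ and watches the remaining capacities. ∎

## Appendix B. Missing Proofs for Section 4

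*Proof of Theorem 1.* It suffices to prove each term on a separate instance. Unused constraints consume nothing.

**The statistical term.** Consider accept-or-reject types with $r=1/2$ and $a_i=(1+\sigma b_i)/2$. Here $\sigma$ is a uniform sign, and $b\in\{0,1\}^m$ is independent of $\sigma$ with $\Pr(b_i=1)=\pi\le1/2$. Set $\beta_i=(1-\pi)/4$. Accepting exactly when $\sigma=-1$ shows that $\mathsf{OPT}\le-T/4$.

If constraint $i$ is never corrupted, the reward of a feasible policy satisfies
$$
\sum_t\frac{x_t}2\le\frac{(1-\pi)T}4-\frac12\sum_tb_{i,t}\sigma_tx_t .\tag{13}
$$
Note also that $-\sigma_tx_t\le\mathbf 1\{\sigma_t=-1\}$.

Take the $b_i$ independent with $\pi=1/2$, and use no corruption. Given the signs, the sums $\sum_tb_{i,t}\mathbf 1\{\sigma_t=-1\}$ are independent $\mathrm{Bin}(n,1/2)$ variables, where $n$ counts the negative signs. By the standard binomial tail estimate, their expected minimum is at most $n/2-c_0\min\{n,\sqrt{n\log m}\}$. Since $n\ge T/2$ with probability at least $1/2$, (13) gives
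$$
\mathsf{Regret}\ge c_0\min\{T,\sqrt{T\log m}\}.
$$

**A hidden path.** In the next two instances, $2^h\le m$ constraints are the leaves of a binary tree of depth $h$. The adversary draws independent uniform signs $\xi_0,\dots,\xi_{h-1}$, with $+1$ meaning left. They define a path $\omega_0,\dots,\omega_h=I$ from the root.

In round $k$ the adversary attacks certain periods. In each of them, the clean data of all leaves under $\omega_k$ contain a common uniform sign $\sigma_t$. The adversary reverses this sign for the leaves under the child of $\omega_k$ that is off the path. So each leaf suffers reversals in at most one round, and $I$ is never corrupted.

In an attacked period the policy sees $\zeta_t=\xi_k\sigma_t$ under the left child and $-\zeta_t$ under the right child. The attack times of round $k$ will depend neither on the signs $\sigma$ nor on $\xi_k$. Hence everything the policy sees up to the end of round $k$ is independent of $\xi_k$. Since $\sigma_t=\xi_k\zeta_t$,
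$$
\mathbb E[\sigma_tX\mid t\text{ is attacked}]=0\quad\text{for every bounded }X\text{ chosen by the policy in period }t.\tag{14}
$$

**Part a.** Let $h=\lfloor\log_2m\rfloor$. The decision consists of $z\in[0,1]$ and one number $x_\omega\in[0,z]$ for each internal node $\omega$. A clean type has an independent uniform sign $\sigma_\omega$ for each such node. Set $f=-z$, $\beta_i=1/2$, and
$$
g_i=\frac z2+\frac12\max_{\omega\text{ above }i}\Big\{\frac z2+\sigma_\omega\Big(x_\omega-\frac z2\Big)\Big\}.
$$
These functions are convex and take values in $[0,1]$. With $z=1$, every expression in braces can be made zero, so $\mathsf{OPT}=-T$.

Round $k$ attacks the next $\lfloor w\rfloor$ periods and reverses $\sigma_{\omega_k}$. Then $W\le w$, and $N=\min\{T,h\lfloor w\rfloor\}$ periods are attacked. Let $Z=\mathbb E\sum_tz_t$, and let $A$ be the same sum over attacked periods. Constraint $I$ and (14) give $Z+A/2\le T$. Clearly $Z\le T-N+A$. Eliminating $A$ gives $Z\le T-N/3$, so $\mathsf{Regret}\ge N/3$.

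**Part b.** Let $h=\lfloor\min\{\log_2m,(T/w)^{1/3}\}\rfloor\ge1$. If $w<8h$, then $\sqrt{Th}\ge\sqrt w\,h^2\ge wh/3$, and the statistical term suffices. So assume $w\ge8h$, and put $n=\lfloor w/8\rfloor$.

Use the accept-or-reject types above with $\pi=1/(2h)$, generating $b$ as follows. Draw a level uniformly from $\{0,\dots,h-1\}$, and mark each node of that level independently with probability $\pi$. Set $b_i=1$ if leaf $i$ has a marked ancestor.

Round $k$ attacks the next $n$ periods in which $\omega_k$ is marked. Besides reversing the sign as above, the adversary sets $a_i=1/2$ for every leaf outside the subtree of $\omega_k$. This changes such a leaf only if $b_i=1$, and we call that change an erasure. The adversary quits permanently before any attack that would give some leaf more than $w$ erasures. Thus $W\le n+w/2\le w$. The attack times of round $k$ depend only on the marks and on $\xi_0,\dots,\xi_{k-1}$, so (14) applies.

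Consider the process without quitting and without a time limit. The expected wait for an attack is $2h^2$, so all rounds take expected time $2h^3n\le T/4$. They therefore finish by time $T$ with probability at least $3/4$.

The number of erasures of a given leaf is dominated by $\mathrm{Bin}(hn,\pi)$, whose mean is at most $w/16$. It exceeds $w$ with probability at most $e^{(e-1)w/16-w}\le e^{-4h}$. By a union bound over the $2^h$ leaves, the adversary quits with probability at most $1/4$. So the number $N$ of attacks has $\mathbb EN\ge hn/2$.

Apply (13) with $i=I$. The leaf $I$ is independent of the clean types, so
$$
\mathbb E\sum_tb_{I,t}\mathbf 1\{\sigma_t=-1\}=\pi T/2.
$$
In an attacked period $b_{I,t}=1$. By (14), $-\sigma_tx_t$ then has mean zero, whereas $\mathbf 1\{\sigma_t=-1\}$ has mean $1/2$. The expected reward is thus at most $T/4-\mathbb EN/4$, and $\mathsf{Regret}\ge hn/8\ge wh/128$. ∎

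*The lower bound for predictions.* Once the path is fixed in part a, the observed types are independent. They are therefore drawn from distributions $P_t$ with $\overline W_T\le w$ relative to the predictions $\hat P_t=P$. If the policy has expected violation $V$, the first inequality becomes $Z+A/2\le T+2V$, so $Z\le T-N/3+4V/3$. The last display in the proof of Theorem 3, with the two problems exchanged, gives $\mathsf{OPT}\le-T+3w$. Hence some path has $\mathsf{Regret}+4V/3\ge N/3-3w$. This is $\Omega(w\log m)$ when $m$ is large and $w\log m\le T$.

*Proof of Proposition 1.* There is one clean type. The decision is $(z,x_1,\dots,x_m)\in[0,1]^{m+1}$, with
$$
f=-z/2-\delta\sum_ix_i,\qquad g_i=x_i,\qquad\delta=1/(2mT).
$$
So $\mathsf{OPT}\le-T/2$. Divide the horizon into $m$ windows of length at most $\lceil T/m\rceil$. In window $i$, replace $g_i$ by $\max\{x_i,z\}$. Then $W=O(\sqrt T\log T)$.

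If $Q_i<-\eta^{-1}\log(2/\delta)$, then $\lambda_i<\delta$, so the policy sets $x_i=1$ and $Q_i$ rises. Hence $Q_i\ge-\eta^{-1}\log(2/\delta)-1/2$ at all times.

For an upper bound, let $Z=1+\sum_ie^{\eta Q_i}$. The best response is no worse than the null action, so $\langle\lambda,g\rangle\le1$. Equivalently, $\sum_ie^{\eta Q_i}(g_i-1/2)\le1/2$. For large $T$ it follows that $Z_{t+1}\le(1+\eta^2)Z_t+\eta/2$, so $\log Z=O(\log T)$ throughout.

Therefore $|Q_i|=O(\eta^{-1}\log T)=O(\sqrt{T\log T})$. The sum of $z_t-1/2$ over window $i$ is at most the change in $Q_i$ during that window. This gives
$$
\sum_tz_t\le T/2+O\big(m\sqrt{T\log T}\big)=T/2+o(T).
$$
The reward is at most $T/4+o(T)$, and stopping at a capacity can only reduce it. ∎
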